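\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Hypoelliptic stochastic PDEs cannot be reversed\\ by a square-integrable score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite-dimensional diffusion satisfying H\"ormander's condition has a score, which Malliavin calculus computes and which drives the reverse-time equation. We prove that this picture fails for parabolic stochastic PDEs. Our class consists of equations on the $m$-dimensional torus with polynomial nonlinearity, finitely many forced modes and a bracket condition. It contains the two-dimensional Navier--Stokes equations whenever two forced wave vectors are non-parallel and of different lengths. For every initial law, the reverse-time equation has no solution on any time interval, whatever pathwise square-integrable process is used as the score. Under moment bounds, the Fisher information in the forced directions has infinite integral over every interval. We also find its rate of divergence: at resolution $\eps$ it is $(\log 1/\eps)^{m+2}$, up to a power of $\log\log 1/\eps$. At equilibrium, the Fisher information is infinite for general locally monotone equations whose finite-dimensional marginals have densities.
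\end{abstract}

\section{Introduction}

Diffusion generative models \cite{Song} rest on a theorem about time reversal \cite{Anderson,HP}. If the finite-dimensional diffusion $dX_t=b(X_t)\,dt+\sigma\,dB_t$ has densities $p_t$, then under mild conditions $\bar X_r=X_{t-r}$ solves
\begin{equation}\label{reverse}
d\bar X_r=\bigl(-b(\bar X_r)+\sigma u_r\bigr)\,dr+\sigma\,d\bar B_r ,
\end{equation}
where $u_r=\sigma^\top\nabla\log p_{t-r}(\bar X_r)$ is the score in the forced directions. The score is learnt by least squares, so it has to be square integrable.

Mirafzali, Proske, Gupta, Venturi and Marinescu \cite{source} write the score of a nonlinear diffusion as the conditional expectation of a Skorokhod integral, made explicit through the first and second variation processes. Their formula asks for a non-degenerate Malliavin matrix rather than ellipticity, and they name fluid dynamics as an application. The standard randomly stirred fluid looks like an ideal case. For the two-dimensional Navier--Stokes equations forced on four suitable modes, the Malliavin matrix is injective, every finite-dimensional marginal has a smooth density \cite{MP}, and there is a unique invariant measure \cite{HM06}. Equation \eqref{reverse} would need only four components of the score.

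We show that no square-integrable choice of these four components reverses the flow. The same holds for a large class of parabolic equations. The cause is hypoellipticity itself: the nonlinearity spreads the noise over more modes than the dissipation allows for any single noise path.

Earlier work on time reversal in infinite dimensions gives sufficient conditions, stated in terms of entropy bounds or the regularity of conditional densities \cite{FW,MNS}. Logarithmic derivatives have been constructed for certain equations with non-degenerate noise \cite{DD}, and are studied for variational and singular equations in \cite{MPM}. Liang \cite{Liang} recently proved that the forward and reversed path laws of the stochastic Navier--Stokes equations are mutually singular, under the same condition on wave vectors as ours. That property also holds for kinetic Langevin dynamics, which has a smooth score, so it does not decide whether \eqref{reverse} can be solved. To our knowledge, this question was open for nonlinear hypoelliptic stochastic PDEs.

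Our proofs draw on several known ideas. In finite dimensions, the stationary Fisher information is proportional to the mean rate of volume contraction \cite{Bax,BBPS}. Theorem \ref{thm:balance} is a substitute for that identity which needs no volume. We combine it with the relation between information and estimation error \cite{GSV}, in the spirit of \cite{WV}. We also use the squeezing property and Gevrey regularity of Foias and Temam \cite{FT79,FT89}. Metric entropy was used to show that attainable sets are small in \cite{Shi}. Finally, we need to know how the Malliavin matrix bounds of \cite{MP,HM11} depend on the number of modes. For this we combine the stochastic Taylor method of Kusuoka and Stroock \cite{KuS} with the Carbery--Wright inequality \cite{CW}.

Section \ref{sec:main} states the results. Section \ref{sec:fisher} relates Fisher information to dissipation and settles the stationary case. Section \ref{sec:var} treats the variation processes and the Malliavin matrix. The main theorem is proved in Section \ref{sec:proof}. Section \ref{sec:fluid} specialises to fluids and gives a stronger conclusion for the Burgers equation.

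\section{Problem statement and main result}\label{sec:main}

Let $H$ be the real Sobolev space $H^{s_0}(\mathbb T^m)$ with $s_0>m/2$, or its mean-zero subspace. Its norm is given by $\|x\|^2=\sum_k\langle k\rangle^{2s_0}|\hat x(k)|^2$, where $\langle k\rangle^2=1+|k|^2$. Write $\pi_N$ for the projection onto the modes $|k|\le N$. Consider
\begin{equation}\label{sde}
dX_t=b(X_t)\,dt+\sum_{l=1}^d\sigma^l\,dB^l_t,\qquad b(x)=\nu\Delta x+G(x),\quad \nu>0 .
\end{equation}
The initial value is independent of $B$ and has an arbitrary law on $H$. We denote the law of $X_t$ by $\mu_t$ and assume the following.

\begin{itemize}
\item[(A1)] The $\sigma^l$ are trigonometric polynomials, and $G(x)=\sum_{r=1}^pG_r(x,\dots,x)$ with $p\ge2$. Each $G_r$ is symmetric and $r$-linear, and
\[
\bigl|G_r(x_1,\dots,x_r)^\wedge(k)\bigr|\le C\langle k\rangle\sum_{k_1+\dots+k_r=k}|\hat x_1(k_1)|\cdots|\hat x_r(k_r)| .
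\]
\item[(A2)] Almost surely, the solution does not blow up.
\item[(A3)] Put $\cV_0=\{\sigma^1,\dots,\sigma^d\}$ and
\[
\cV_{n+1}=\cV_n\cup\{G_p(\sigma^{l_1},\dots,\sigma^{l_{p-1}},v):\ v\in\cV_n,\ 1\le l_i\le d\}.
\]
There is $c_0>0$ such that, for all large $N$, some orthogonal projection $\Pi_N$ of rank at least $N^m/c_0$ satisfies
\[
\|\Pi_N\phi\|\le N^{c_0N}\max_{v\in\cV_N}|\langle\phi,v\rangle|\qquad\text{for all }\phi\in H .
\]
\end{itemize}
Condition (A3) is a H\"ormander condition: $N$ rounds of brackets reach about $N^m$ directions. It takes only a few lines to check in the examples of Section \ref{sec:fluid}.

By a solution we mean a continuous $H$-valued path that satisfies the integrated equation mode by mode. This makes sense when $B$ is replaced by any continuous path $\omega$ with $\omega_0=0$. The solution map $\Phi_T(x,\omega)$ is continuous on the open set where there is no blow-up on $[0,T]$. Let $\cR_T(\omega)\subset H$ be the range of $\Phi_T(\cdot,\omega)$.

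Let $(e_j)$ be the real Fourier basis, normalised in $H$ and ordered by frequency, and let $P_J$ project onto its first $J$ elements. A \emph{score} of a law $\mu$ is a function $\beta\in L^1(\mu;\R^d)$ such that
\[
\int\partial_{\sigma^l}f\,d\mu=-\int f\beta^l\,d\mu,\qquad l=1,\dots,d,
\]
for every $C^1_b$ function $f$ of finitely many coordinates. The \emph{Fisher information} is $I(\mu)=\int|\beta|^2d\mu$, with $I(\mu)=\infty$ if there is no score.

To measure divergence, we observe $X\sim\mu$ through white noise of size $\eps$. Let $\rho$ be the density of $U=P_JX+\eps\xi$, where $\xi$ is an independent standard Gaussian vector in $P_JH$. Set
\[
I^{\eps,J}(\mu)=\sum_{l=1}^d\E\,\bigl|P_J\sigma^l\cdot\nabla\log\rho(U)\bigr|^2,\qquad I^\eps(\mu)=\sup_JI^{\eps,J}(\mu).
\]
Projecting, or adding independent noise, replaces a score by a conditional expectation. Hence $I^{\eps,J}$ increases with $J$ and decreases with $\eps$, and $I^\eps\le I$. The trivial upper bound on $I^\eps$ is of order $\eps^{-2}$.

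\begin{theorem}[Failure of score-based time reversal]\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] For all $t,T>0$ and every continuous path $\omega$, we have $\mu_t(\cR_T(\omega))=0$. In particular, for $T\le t$ the joint law of $X_t$ and the increments of $B$ on $[t-T,t]$ is singular with respect to the product of its marginals.
\item[(ii)] Let $t>0$. On any filtered probability space, let $\bar B$ be a Brownian motion, $S$ a finite stopping time, and $u$ a progressive process with $\int_0^S|u_r|^2dr<\infty$ almost surely. If an adapted process $\bar X$ solves \eqref{reverse} on $[0,S]$ and $\bar X_0$ has law $\mu_t$, then $S=0$ almost surely.
\item[(iii)] Suppose that every moment of $\|X_t\|$ is locally bounded in $t>0$. For $0<t_0<t_1$ there are $c,C>0$ such that, for small $\eps$ and $L=\log(1/\eps)$,
\begin{equation}\label{rate}
c\Bigl(\frac L{\log L}\Bigr)^{m+2}\le\int_{t_0}^{t_1}I^\eps(\mu_t)\,dt\le CL^{m+2}.
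\end{equation}
In particular, $\int_{t_0}^{t_1}I(\mu_t)\,dt=\infty$.
\end{itemize}
\end{theorem}

Part (ii) applies both to the true reversed process and to any learnt model of it. Part (iii) rules out every representation $\beta_t^l(X_t)=-\E[\delta(u^l_t)\mid X_t]$, of the kind used in \cite{source}, whose weights are square integrable over some time interval. The upper bound in \eqref{rate} is a positive statement: the regularised score grows only polylogarithmically in the resolution.

At equilibrium the Fourier structure is not needed. Let $H$ be any separable Hilbert space and let $\sigma^l\in H$. Take $b=-A+G$, where $Ae_j=\lambda_je_j$ for an orthonormal basis $(e_j)$ and $0\le\lambda_1\le\lambda_2\le\cdots$ grows at least like a positive power of $j$. Put $V=\mathrm{Dom}(A^{1/2})$ and let $G:V\to V^*$ be measurable. We say that a solution satisfies (M) on $[t_0,t_1]$ if
\[
\int_{t_0}^{t_1}\E\bigl(\|X_t\|_V^2+\|G(X_t)\|_{V^*}^2\bigr)dt<\infty
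\]
and, for $x,y\in V$,
\begin{equation}\label{mono}
2\,|\langle G(x)-G(y),x-y\rangle|\le\|A^{1/2}(x-y)\|^2+\bigl(K(x)+K(y)\bigr)\|x-y\|^2,
\end{equation}
where $K(x)\ge\|x\|$ and every moment of $K(X_t)$ is bounded on $[t_0,t_1]$.

\begin{theorem}[Fisher information bounds the dimension]\label{thm:stat}
Let $\mu$ be the law of a stationary solution satisfying (M). There is a constant $C$ such that
\[
I(\mu)\ge\tfrac12(\lambda_1+\dots+\lambda_n)-C
\]
whenever some $n$ coordinates have a joint density under $\mu$. If this happens for every $n$, then $I(\mu)=\infty$.
\end{theorem}

The existence of such densities is what infinite-dimensional H\"ormander theorems provide \cite{MP,HM11}.

\begin{remark}[What is not proved]
Theorem \ref{thm:main} does not exclude a score that is integrable but not square integrable. Away from equilibrium, it does not assert that $I(\mu_t)=\infty$ at each fixed $t$. We settle both points only for the Burgers equation, in Theorem \ref{thm:burgers}.
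\end{remark}

\section{Fisher information and dissipation}\label{sec:fisher}

In this section we assume only (M), without stationarity. Let $\cH^{\eps,J}_t$ be the mutual information between $X_t$ and $U_t=P_JX_t+\eps\xi$, and let $\cH^\eps_t$ be its increasing limit in $J$. For $j\le J$ define
\[
a_j=\eps^{-2}\,\E\,\mathrm{Var}\bigl(\langle X_t,e_j\rangle\mid U_t\bigr)\in[0,1],\qquad \Lambda_t^{\eps,J}=\sum_{j\le J}\lambda_ja_j .
\]
The formula of Guo, Shamai and Verd\'u \cite[Theorem 2]{GSV}, valid for any square-integrable random vector, reads
\begin{equation}\label{immse}
-\eps\,\partial_\eps\cH_t^{\eps,J}=\sum_{j\le J}a_j .
\end{equation}
It also gives $\cH^{1,J}_t\le\frac12\E\|X_t\|^2$. One may think of $\sum a_j$ as the number of directions in which $X_t$ is spread at scale $\eps$, and of $\Lambda$ as the rate at which dissipation contracts them. The next result says that the Fisher information must compensate for this contraction.

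\begin{theorem}[Information balance]\label{thm:balance}
There are a constant $C$ and a sequence $\eta_J\to0$, both independent of $\eps$, such that
\[
\frac12\int_{t_0}^{t_1}\!\Lambda_t^{\eps,J}dt-C-\frac{\eta_J}{\eps^2}
\le\int_{t_0}^{t_1}\!I^{\eps,J}(\mu_t)\,dt-2\bigl(\cH^{\eps,J}_{t_1}-\cH^{\eps,J}_{t_0}\bigr)
\le\frac72\int_{t_0}^{t_1}\!\Lambda_t^{\eps,J}dt+C+\frac{\eta_J}{\eps^2}.
\]
\end{theorem}

\begin{proof}
By It\^o's formula, the density $\rho_t$ of $U_t$ solves $\partial_t\rho+\mathrm{div}(v\rho)=0$ with
\[
v(z)=\E[P_Jb(X_t)\mid U_t=z]-\tfrac12\sum_l\bigl(P_J\sigma^l\cdot\nabla\log\rho_t(z)\bigr)P_J\sigma^l .
\]
Tweedie's formula gives
\[
\nabla\log\rho_t(U_t)=-\eps^{-1}\E[\xi\mid U_t]=\eps^{-2}\bigl(\E[P_JX_t\mid U_t]-U_t\bigr).
\]
Thus $v$ and $\nabla\log\rho$ lie in $L^2(\rho_t\,dz\,dt)$, and $\rho_t$ has finite second moments. Under these conditions the entropy $-\int\rho_t\log\rho_t$ is absolutely continuous, with derivative $-\int v\cdot\nabla\rho_t$ \cite[Theorem 8.3.1 and Chapter 10]{AGS}. This entropy differs from $\cH^{\eps,J}_t$ by a constant.

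Write $X=X_t$, and let $X'$ be a conditionally independent copy of $X$ given $U_t$. Put $w=X-X'$. Since $\xi$ is independent of $X$, and $(X,X')$ is exchangeable,
\[
-\E\langle b(X),\nabla\log\rho_t(U_t)\rangle=\eps^{-2}\E\langle b(X),P_Jw\rangle=\tfrac12\eps^{-2}\E\langle b(X)-b(X'),P_Jw\rangle .
\]
Setting $\zeta=P_Jw/\eps$, we obtain for almost every $t$
\begin{equation}\label{identity}
I^{\eps,J}(\mu_t)-2\partial_t\cH_t^{\eps,J}=\sum_{j\le J}\lambda_j\E\zeta_j^2-\eps^{-2}\E\langle G(X)-G(X'),P_Jw\rangle .
\end{equation}
The vector $\xi'=(U_t-P_JX')/\eps$ is also standard Gaussian, and $\zeta=\xi'-\xi$. Therefore
\begin{equation}\label{zeta}
\E\zeta_j^2=2a_j,\qquad(\E\zeta_j^4)^{1/2}\le7 .
\end{equation}

Let $\bar K=(K(X)+K(X'))/2$ and $w^\perp=w-P_Jw$. By \eqref{mono},
\begin{align*}
|\langle G(X)-G(X'),P_Jw\rangle|\le{}&\eps^2\sum_{j\le J}\bigl(\tfrac12\lambda_j+\bar K\bigr)\zeta_j^2\\
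&+\|w^\perp\|_V^2+\bar K\|w^\perp\|^2+\|G(X)-G(X')\|_{V^*}\|w^\perp\|_V .
\end{align*}
Both $X$ and $X'$ have law $\mu_t$. By Cauchy--Schwarz and dominated convergence, the second line has time-integrated expectation at most some $\eta_J\to0$ that does not depend on $\eps$. Moreover, \eqref{zeta} gives
\[
\sum_{j\le J}\E\bar K\zeta_j^2\le\tfrac14\sum_{j\le J}\lambda_j\E\zeta_j^2+7\sum_{j\ge1}\bigl\|(\bar K-\lambda_j/4)_+\bigr\|_{L^2}.
\]
The last series is bounded, because $\bar K$ has all moments and $\lambda_j$ grows like a power. Up to these errors, the right side of \eqref{identity} lies between $\frac14$ and $\frac74$ times $\sum\lambda_j\E\zeta_j^2=2\Lambda^{\eps,J}_t$. It remains to integrate in $t$.
\end{proof}

Let $\Theta$ be the piecewise linear function with $\Theta(n)=\lambda_1+\dots+\lambda_n$, extended by zero on $(-\infty,0]$. It is convex and non-decreasing.

\begin{corollary}[Lower bound by mutual information]\label{cor:lower}
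For $\eps<1$ and $L=\log(1/\eps)$,
\[
\int_{t_0}^{t_1}I^\eps(\mu_t)\,dt\ge\frac12\int_{t_0}^{t_1}\Theta\Bigl(\frac{\cH_t^\eps-C}{L}\Bigr)dt-C-2\cH^\eps_{t_0}.
\]
For a stationary solution the last term may be omitted.
\end{corollary}

\begin{proof}
Since $0\le a_j\le1$, we have $\Lambda\ge\Theta(\sum a_j)$. Average the lower bound of Theorem \ref{thm:balance} over noise levels $\eps'\in[\eps,1]$ with the probability measure $d\eps'/(L\eps')$. Apply Jensen's inequality and \eqref{immse}, and use $I^{\eps',J}\le I^\eps$ and $0\le\cH^{\eps',J}\le\cH^\eps$. Then let $J\to\infty$. In the stationary case the two boundary terms cancel.
\end{proof}

We bound the mutual information from below by a form of Fano's inequality.

\begin{lemma}[Small balls force large information]\label{lem:fano}
Let $\Pi$ be an orthogonal projection of rank $n$ with range in some $P_JH$. Suppose that an event $\Omega'$ satisfies $\PP(\Omega',\,\|\Pi X_t-y\|\le r)\le\eta<1$ for every $y$. Then
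\[
\cH^\eps_t\ge\bigl(\PP(\Omega')-n\eps^2/r^2\bigr)\log(1/\eta)-\log2 .
\]
\end{lemma}

\begin{proof}
Take $\xi$ independent of $(X_t,1_{\Omega'})$. Then $\cH_t^{\eps,J}$ is the mutual information between this pair and $U_t$. The event $\Omega'\cap\{\|\Pi X_t-\Pi U_t\|\le r\}$ has probability $q\ge\PP(\Omega')-n\eps^2/r^2$. Under the product of the two marginals it has probability at most $\eta$. The data processing inequality gives $\cH_t^{\eps,J}\ge q\log(1/\eta)-\log2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Let $\Pi$ project onto the $n$ coordinates. Let $\Omega'$ be the event that their density, evaluated at $\Pi X_t$, is at most $R$. Lemma \ref{lem:fano} applies with $r=R\eps$ and $\eta=C_{R,n}\eps^n$. Letting $\eps\to0$ and then $R\to\infty$ gives $\liminf\cH^\eps/L\ge n$. Now apply Corollary \ref{cor:lower} on an interval of length one.
\end{proof}

\section{Variation processes}\label{sec:var}

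We return to (A1)--(A3). The first variation process $Y_{s,t}$ and the Malliavin matrix at time $\tau$ are given by
\[
\partial_tY_{s,t}=Db(X_t)Y_{s,t},\quad Y_{s,s}=\mathrm{Id},\qquad
\langle\gamma_\tau\phi,\phi\rangle=\sum_l\int_0^\tau\langle\phi,Y_{t,\tau}\sigma^l\rangle^2dt .
\]
For $\varrho\ge0$ let $|x|_\varrho=\|e^{\varrho|\nabla|}x\|$. Since $s_0>m/2$, (A1) and Young's convolution inequality imply
\begin{equation}\label{algebra}
\bigl|\langle\nabla\rangle^{-1}G_r(x_1,\dots,x_r)\bigr|_\varrho\le C|x_1|_\varrho\cdots|x_r|_\varrho ,
\end{equation}
with $C$ independent of $\varrho$. Put $\alpha=1/(4p)$. We begin with a version of the Gevrey estimate of \cite{FT89}.

\begin{lemma}[Short-time estimates]\label{lem:local}
There are $\tau_0,C>0$ with the following property. Let $\tau\le\tau_0$, $\|x\|\le\tau^{-\alpha}$ and $\sup_{[0,\tau]}|\omega|\le1$. Then the solution exists on $[0,\tau]$, and for $0\le s\le t\le\tau$,
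\[
|X_t|_t\le C\tau^{-\alpha},\qquad\|Y_{s,t}-e^{\nu(t-s)\Delta}\|\le C\tau^{-1/4}(t-s)^{1/2}\le\tfrac18 .
\]
On this set, the first two derivatives of $\Phi_\tau$ in $\omega$, for the supremum norm, are bounded by $C$.
\end{lemma}

\begin{proof}
The mild form of the equation is
\[
X_t=e^{\nu t\Delta}x+\sigma\omega_t+\nu\int_0^t\Delta e^{\nu(t-s)\Delta}\sigma\omega_s\,ds+\int_0^te^{\nu(t-s)\Delta}G(X_s)\,ds .
\]
Use the norm $\sup_{t\le\tau}|X_t|_t$. The first three terms are linear in $(x,\omega)$, with norm at most $C(\|x\|+\sup|\omega|)$. For $0<u\le1$ we have $\langle k\rangle e^{u|k|-\nu u|k|^2}\le Cu^{-1/2}$. By \eqref{algebra}, on a ball of radius $C\tau^{-\alpha}$ the last term has first and second derivatives of norm at most $C\tau^{1/2-\alpha p}=C\tau^{1/4}$. It also vanishes at $X=0$. The contraction principle and the implicit function theorem give the claims on $X$ and $\Phi_\tau$. The same kernel bound, applied to Duhamel's formula for $Y_{s,t}$, gives the remaining claim.
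\end{proof}

The next lemma is a finite-dimensional H\"ormander theorem. What matters is that the exponent in its conclusion is linear in the bracket length $n$ and does not depend on the dimension. For a polynomial map $F$, let $\|F\|_*$ be the sum of the operator norms of its symmetric multilinear coefficients.

\begin{lemma}[H\"ormander's theorem with explicit constants]\label{lem:horm}
There are $R_0$ and $C$, depending only on $p\ge2$ and $d$, with the following property. Let $F$ be a polynomial vector field of degree at most $p$ on a Euclidean space $E$. Define $\cV_n$ as in (A3) from its $p$-linear coefficient $F_p$ and from vectors $\sigma^l\in E$. Let $R\ge R_0$ and $n\ge1$. Suppose that $\dim E$, $n$, $\|F\|_*$, $|\sigma^l|$ and $|x_0|$ are at most $R$, and that an orthogonal projection $\Pi$ satisfies
\[
|\Pi\psi|\le R^n\max_{v\in\cV_n}|\langle\psi,v\rangle|\qquad\text{for all }\psi\in E.
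\]
Put $\delta=R^{-p-3}$, and let
\[
dx_t=F(x_t)\,dt+\sigma\,dB_t,\qquad\dot\psi_t=-DF(x_t)^*\psi_t .
\]
With probability at least $1-1/R$, the solution exists on $[0,\delta]$ and
\[
\sum_l\int_0^\delta\langle\psi_t,\sigma^l\rangle^2dt\ge R^{-Cn}|\psi_0|^2\qquad\text{for all }\psi_0\text{ with }|\Pi\psi_0|\ge\tfrac12|\psi_0| .
\]
\end{lemma}

\begin{proof}
All constants in this proof depend only on $p$ and $d$.

\emph{Step 1: localisation.} Let $\vartheta$ be the exit time of $x_t$ from the ball of radius $2R$. On this ball $|F|+\|DF\|\le CR^{p+1}$. Hence $\vartheta>\delta$ unless $\sum_l\sup_{t\le\delta}|B^l_t|>1/2$, which has probability at most $C\delta$. Fix a deterministic unit vector $\psi_0$ with $|\Pi\psi_0|\ge1/2$. Up to time $\vartheta\wedge\delta$ we have $|\psi_t-\psi_0|\le1/4$, and therefore
\begin{equation}\label{bracket}
\max_{v\in\cV_n}|\langle\psi_t,v\rangle|\ge R^{-n}/4 .
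\end{equation}

\emph{Step 2: expansion.} For a polynomial vector field $W$ set
\[
\mathcal L_lW=DW\,\sigma^l\quad(l\ge1),\qquad
\mathcal L_0W=DW\,F-DF\,W+\tfrac12\sum_lD^2W(\sigma^l,\sigma^l).
\]
With $B^0_t=t$, It\^o's formula gives
\begin{equation}\label{ito}
d\langle\psi_t,W(x_t)\rangle=\sum_{i=0}^d\langle\psi_t,\mathcal L_iW(x_t)\rangle\,dB_t^i .
\end{equation}
For a word $w=(i_1,\dots,i_k)$ write $\mathcal L_w=\mathcal L_{i_1}\cdots\mathcal L_{i_k}$. For a constant field $v$,
\[
\mathcal L_{l_1}\cdots\mathcal L_{l_{p-1}}\mathcal L_0v=-p!\,F_p(\sigma^{l_1},\dots,\sigma^{l_{p-1}},v).
\]
So each $v\in\cV_n$ equals $(-p!)^{-r}\mathcal L_{w_*}\sigma^l$ for some $l$, some $r\le n$, and a word $w_*$ with $r(p-1)$ non-zero letters and $r$ zeros. No two of these zeros are adjacent.

Take an interval $[t',t'+h]\subset[0,\delta]$. Condition on the past at time $t'$, on the event $\{\vartheta>t'\}$. Choose $v$ attaining the maximum in \eqref{bracket} at $t'$, with its $l$, $r$ and $w_*$. Put $\ell=4pn$. Iterating \eqref{ito} gives
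\[
\langle\psi_{t'+t},\sigma^l\rangle=P(t)+\mathrm{Rem}(t),\qquad
P(t)=\sum_{|w|<\ell}\langle\psi_{t'},\mathcal L_w\sigma^l(x_{t'})\rangle\,\mathcal I_w(t).
\]
Here $\mathcal I_w(t)$ is the iterated integral of $dB^{i_1}\cdots dB^{i_k}$ over increasing times in $[t',t'+t]$.

For $|w|\le\ell$, the field $\mathcal L_w\sigma^l$ has degree at most $p\ell$, and $p\ell\le CR$. Each $\mathcal L_i$ multiplies the norm $\|\cdot\|_*$ of such a field by at most $R^C$. Thus $|\mathcal L_w\sigma^l|\le R^{Cn}$ on the ball of radius $2R$. The remainder is a sum of $(d+1)^\ell$ iterated integrals of length $\ell$. We cut off their integrands at $\vartheta$, which changes nothing on $\{\vartheta>t'+h\}$. Each integration contributes a factor of at most $h^{1/2}$ in $L^2$. By Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{rem}
\Bigl(h^{-1}\int_0^h\mathrm{Rem}(t)^2dt\Bigr)^{1/2}\le R^{Cn}h^{2pn}.
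\end{equation}

\emph{Step 3: the main term.} Let $\Gamma=h^{-1}\int_0^hP(t)^2dt$. Group the words by their sequence $(l_1,\dots,l_k)$ of non-zero letters. Different groups are orthogonal in $L^2$. A group contributes
\[
\int_{0<s_1<\dots<s_k<t}g(s_1,s_2-s_1,\dots,t-s_k)\,dB^{l_1}_{t'+s_1}\cdots dB^{l_k}_{t'+s_k},
\qquad g(u)=\sum_ac_a\prod_{i=0}^k\frac{u_i^{a_i}}{a_i!},
\]
where $c_a$ is the coefficient of the word with $a_i$ zeros in the $i$-th gap. For the group of $w_*$ we have $k=r(p-1)$. By \eqref{bracket}, the polynomial $g$ of this group has a monomial of degree $r$ whose coefficient has modulus at least $R^{-n}/4$.

Each coefficient of a polynomial of degree at most $\ell$ in at most $\ell$ variables is bounded by $32^\ell$ times its $L^2$ norm on the unit cube. Indeed, its expansion in products of orthonormal Legendre polynomials has at most $4^\ell$ terms, and each product has coefficients bounded by $16^\ell$. Apply this to $u\mapsto g(h'u)$ with $h'=h/(k+1)$. Since $k+2r\le2pn$, It\^o's isometry gives
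\[
\E\Gamma\ge h^{-1}\int_{[0,h']^{k+1}}g^2\ge h^{-1}(h')^{k+1+2r}\,32^{-2\ell}\,\frac{R^{-2n}}{16}\ge R^{-Cn}h^{2pn}.
\]

The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a non-zero polynomial $\Gamma$ of degree at most $q$ in Gaussian variables satisfies
\[
\PP\bigl(|\Gamma|\le\eta\,\E|\Gamma|\bigr)\le Cq\,\eta^{1/q},
\]
with an absolute constant. By approximation, this extends to the sum of the Wiener chaoses of order at most $q$. Take $q=2\ell$. With probability at least $3/4$ we get $\Gamma^{1/2}\ge R^{-Cn}h^{pn}$.

No constant so far depends on $h$. Choose $h=R^{-C_1}$ so small that $R^4h\le\delta$ and the right side of \eqref{rem} is at most half of this last lower bound. We obtain $\kappa=R^{-C_2n}$ such that, with conditional probability at least $1/2$,
\[
\vartheta\le t'+h\qquad\text{or}\qquad\sum_l\int_{t'}^{t'+h}\langle\psi_t,\sigma^l\rangle^2dt\ge\kappa^2 .
\]

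\emph{Step 4: uniformity in $\psi_0$.} Applying this on $\lfloor R^4\rfloor$ consecutive intervals yields
\[
\PP\bigl(\vartheta>\delta,\ \|\sigma^*\psi\|_{L^2(0,\delta)}<\kappa\bigr)\le2^{-\lfloor R^4\rfloor}.
\]
The admissible unit vectors $\psi_0$ contain a $\kappa/2$-net with at most $(5/\kappa)^R\le\exp(CR^2\log R)$ points. On $\{\vartheta>\delta\}$, the linear map $\psi_0\mapsto\sigma^*\psi\in L^2(0,\delta)$ has norm at most $2R\sqrt{d\delta}\le1$. A union bound over the net completes the proof.
\end{proof}

Analyticity makes the Galerkin error much smaller than this lower bound, so the estimate passes to the full equation.

\begin{theorem}[Lower bound for the Malliavin matrix]\label{thm:gamma}
Fix $\tau\le\tau_0$. There is $C_*\ge1$ such that, uniformly over initial values with $\|x\|\le\tau^{-\alpha}$,
\[
\PP\Bigl(\sup_{[0,\tau]}|B|\le1\ \text{ and }\inf_{\phi\in\Pi_NH,\ \|\phi\|=1}\langle\gamma_\tau\phi,\phi\rangle<N^{-2C_*N}\Bigr)\longrightarrow0\qquad(N\to\infty).
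\]
\end{theorem}

\begin{proof}
Constants may depend on $\tau$. Put $M=N^2$, $E=\pi_MH$ and $F=\pi_Mb|_E$. The elements of $\cV_N$ are trigonometric polynomials of degree $O(N)$, so truncation does not change them when $N$ is large. By (A3), their span contains $\Pi_NH$. Hence Lemma \ref{lem:horm} applies with $n=N$, $\Pi=\Pi_N$, and $R\ge M^2$ a fixed large power of $N$.

We use it on $[t_*,\tau]$, where $t_*=\tau-\delta$, conditionally on the past and with $x_{t_*}=\pi_MX_{t_*}$. Work on the event that $\sup|B|\le1$ and the conclusion of the lemma holds. This discards probability at most $1/R$.

Let $\varrho=\tau/4$. Lemma \ref{lem:local} gives $|X_t|_{2\varrho}\le C$ on $[t_*,\tau]$, so $|X_t-\pi_MX_t|_\varrho\le Ce^{-\varrho M}$. The noise cancels in $x_t-\pi_MX_t$. By \eqref{algebra}, the time derivative of this difference has norm $|\cdot|_\varrho$ at most $CM^2|x_t-X_t|_\varrho$, as long as $|x_t-X_t|_\varrho\le1$. Since $\delta M^2\le1$, Gronwall's inequality yields
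\[
|x_t-X_t|_\varrho\le Ce^{-\varrho M},\qquad t\in[t_*,\tau].
\]

Take a unit vector $\phi\in\Pi_NH$. Put $\phi_t=Y_{t,\tau}^*\phi$ and $\psi_{t_*}=\pi_M\phi_{t_*}$. Lemma \ref{lem:local} gives $\|\phi_{t_*}-\phi\|\le C\delta N^2+C\delta^{1/2}\le1/4$. Thus $\|\Pi_N\psi_{t_*}\|\ge3/4\ge\frac12\|\psi_{t_*}\|$.

For $t\in[t_*,\tau]$, solve $\dot g_u=DF(x_u)g_u$ backwards from $g_t=\sigma^l$. Gronwall's inequality again gives $|g_u|_\varrho\le C$. The product $\langle\psi_u,g_u\rangle$ is constant, whereas \eqref{algebra} gives
\[
\frac d{du}\langle\phi_u,g_u\rangle=\langle\phi_u,\pi_MDG(x_u)g_u-DG(X_u)g_u\rangle=O(Me^{-\varrho M}).
\]
The two products agree at $u=t_*$. Therefore $|\langle\phi_t-\psi_t,\sigma^l\rangle|\le CN^2e^{-\varrho N^2}$. This is negligible against the lower bound $R^{-CN}$ of Lemma \ref{lem:horm}. The claim follows, because $\langle\gamma_\tau\phi,\phi\rangle\ge\sum_l\int_{t_*}^\tau\langle\phi_t,\sigma^l\rangle^2dt$.
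\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We compare two entropies at resolution $e^{-L}$. That of $\mu_t$ is about $L^{m+1}$. That of the states attainable with one fixed noise path is only of order $L^{1+m/2}$.

\subsection{Useful lemmas}

\begin{lemma}[A fixed noise path has a thin range]\label{lem:thin}
Fix $T$, $\omega$ and $a>0$. Let $\cR^a_T(\omega)$ be the set of endpoints of those solutions driven by $\omega$ whose norm stays below $a$ on $[0,T]$. For all large $n$, it is covered by $\exp(Cn^{1+m/2})$ sets of diameter at most $2^{1-n}a$.
\end{lemma}

\begin{proof}
Divide $[0,T]$ into $n$ intervals of length $\tau=T/n$. For large $n$, Lemma \ref{lem:local} applies on each interval to all data of norm at most $a$. On this ball, the solution map $\Psi$ of the interval satisfies
\[
\|\Psi(x)-\Psi(y)-e^{\nu\tau\Delta}(x-y)\|\le\tfrac18\|x-y\| .
\]
Choose $N\le C\sqrt n$ with $e^{-\nu\tau N^2}\le1/8$. Consider the image under $\Psi$ of a subset of the ball of diameter $r$. Its projection by $1-\pi_N$ has diameter at most $r/4$, and its projection by $\pi_N$ has diameter at most $2r$. The image can therefore be split into $\exp(CN^m)\le\exp(Cn^{m/2})$ sets of diameter at most $r/2$. Start from the whole ball and repeat this $n$ times, intersecting with the ball at each step.
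\end{proof}

\begin{lemma}[The law is spread out]\label{lem:spread}
Let $0<t_0\le t_1$ and $\kappa>0$. There are $c,C>0$ such that the following holds for all large $N$ and all $t\in[t_0,t_1]$, with $r_N=N^{-CN}$. On a suitable extension of the probability space there is an event $\Omega_N$ with $\PP(\Omega_N)\ge1-\kappa$ and
\[
\sup_y\PP\bigl(\Omega_N,\ \|\Pi_NX_t-y\|\le r_N\bigr)\le\exp(-cN^{m+1}\log N).
\]
\end{lemma}

\begin{proof}
By (A2), we can fix $\tau\le\min(\tau_0,t_0)$ such that the events $\{\sup_{s\le t_1}\|X_s\|>\tau^{-\alpha}\}$ and $\{\sup_{[0,\tau]}|B|>1/2\}$ each have probability at most $\kappa/4$. Put $x=X_{t-\tau}$, $\varsigma=N^{-C_*N}$ and $\theta=\varsigma^2$. Write the increments of $B$ on $[t-\tau,t]$ as
\[
\sqrt{1-\theta^2}\,B'+\theta B'',
\]
where $B'$ and $B''$ are Brownian motions, independent of each other and of $x$.

Let $\Omega_N$ be the event that $\|x\|\le\tau^{-\alpha}$, that $|B'|,|B''|\le1/2$ on $[0,\tau]$, and that the Malliavin matrix at $(x,B')$ is at least $\varsigma^2$ on $\Pi_NH$. Theorem \ref{thm:gamma} gives $\PP(\Omega_N)\ge1-\kappa$ for large $N$. On $\Omega_N$, Taylor's formula and Lemma \ref{lem:local} give
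\[
X_t=\Phi_\tau(x,B')+\theta\,\partial_\omega\Phi_\tau(x,B')B''+O(\theta^2).
\]
Given $(x,B')$, the vector $\Pi_N\partial_\omega\Phi_\tau(x,B')B''$ is Gaussian with covariance $\Pi_N\gamma_\tau\Pi_N$. If $\Omega_N$ holds and $\|\Pi_NX_t-y\|\le\theta^2$, this vector lies in a ball of radius $C\theta$ whose centre depends only on $(x,B',y)$. The conditional probability of that event is at most
\[
(C\theta/\varsigma)^{\mathrm{rank}\,\Pi_N}\le(C\varsigma)^{N^m/c_0}.
\]
Take $r_N=\theta^2$.
\end{proof}

For the last lemma we use the notation of Section \ref{sec:fisher}, with $A=-\nu\Delta$.

\begin{lemma}[Few modes are visible]\label{lem:few}
Under the moment hypothesis of Theorem \ref{thm:main}(iii), let $\eps\le1$ and $L'=1+\log(1/\eps)$. Uniformly in $J$ and $t\in[t_0,t_1]$,
\[
\Lambda_t^{\eps,J}\le C(L')^{m+2},\qquad\cH_t^{\eps,J}\le C(L')^{m+1}.
\]
\end{lemma}

\begin{proof}
Let $e_j$ have wave vector $k\ne0$, and put $\tau_k=(L'+(m+3)\log\langle k\rangle)/|k|$. Suppose first that $\tau_k\le\min(\tau_0,t_0/2)$. By the moment bounds, the hypotheses of Lemma \ref{lem:local} hold on $[t-\tau_k,t]$ outside an event of probability $C\tau_k^{2m+6}$. When they hold,
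\[
|\langle X_t,e_j\rangle|\le C\tau_k^{-\alpha}e^{-\tau_k|k|}\le C\eps\langle k\rangle^{-m-2}.
\]
The copy $X'$ from the proof of Theorem \ref{thm:balance} satisfies the same bound with the same probability. By \eqref{zeta} and Cauchy--Schwarz,
\[
a_j\le C\langle k\rangle^{-2m-4}+C\tau_k^{m+3}\le C\tau_k^{m+3}.
\]
Since always $a_j\le1$, we have $a_j\le C\min(1,\tau_k^{m+3})$ for every $k\neq0$. Summing over $k$ gives $\sum a_j\le C(L')^m$ and $\sum\lambda_ja_j\le C(L')^{m+2}$. Integrating \eqref{immse} over $[\eps,1]$ gives the bound on $\cH$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
(i) Fix $a$ and $\kappa$, and take $r_N$ from Lemma \ref{lem:spread}. Choose $n\le CN\log N$ with $2^{1-n}a\le r_N$. Lemmas \ref{lem:thin} and \ref{lem:spread} show that the outer $\mu_t$-measure of $\cR^a_T(\omega)$ is at most
\[
\kappa+\exp\bigl(C(N\log N)^{1+m/2}-cN^{m+1}\log N\bigr).
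\]
Let $N\to\infty$ and then $\kappa\to0$. Taking the union over integers $a$ gives $\mu_t(\cR_T(\omega))=0$.

The set $\mathcal G_T=\{(y,\omega):y\in\cR_T(\omega)\}$ is a continuous image of a Polish space, hence universally measurable. By Fubini's theorem, it is null for the product of $\mu_t$ and Wiener measure. On the other hand, it almost surely contains the pair formed by $X_t$ and the increments of $B$ on $[t-T,t]$.

(ii) Replace $S$ by its minimum with the first time at which $\int_0^r|u|^2=1$. This does not change the event $\{S>0\}$. Set $u=0$ after $S$, and fix $T>0$. By Girsanov's theorem, there is an equivalent probability under which $\tilde B_r=\bar B_r+\int_0^ru$ is a Brownian motion on $[0,T]$, independent of $\bar X_0$, and $\bar X_0$ still has law $\mu_t$.

On $\{S>T\}$, the path $r\mapsto\bar X_{T-r}$ solves the forward equation driven by $\omega_r=\tilde B_{T-r}-\tilde B_T$. Hence $(\bar X_0,\omega)\in\mathcal G_T$, which has probability zero by (i). Thus $\PP(S>T)=0$ for every $T>0$.

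(iii) By \eqref{algebra} and Young's inequality, \eqref{mono} holds with $K(x)=C(1+\|x\|)^{2p}$. Also $\|G(x)\|_{V^*}\le C(1+\|x\|)^p$, and It\^o's formula for $\|X_t\|^2$ gives $\int_{t_0}^{t_1}\E\|X_t\|_V^2\,dt<\infty$. So (M) holds. The upper bound in \eqref{rate} follows from Theorem \ref{thm:balance} and Lemma \ref{lem:few} on letting $J\to\infty$.

For the lower bound, use Lemma \ref{lem:spread} with $\kappa=1/2$. Let $N$ be the largest integer with $r_N^2\ge\eps$. Then $N\log N\asymp L$ and $\mathrm{rank}(\Pi_N)\,\eps^2/r_N^2\to0$. Lemma \ref{lem:fano} gives, uniformly on $[t_0,t_1]$,
\[
\cH_t^\eps\ge cN^{m+1}\log N\ge cL\,(L/\log L)^m .
\]
Since $\lambda_j\asymp j^{2/m}$ for large $j$, we have $\Theta(n)\ge cn^{1+2/m}$ for large $n$. Corollary \ref{cor:lower} and Lemma \ref{lem:few} now yield
\[
\int_{t_0}^{t_1}I^\eps(\mu_t)\,dt\ge c\,(L/\log L)^{m+2}-CL^{m+1}.
\]
The first term dominates as $\eps\to0$. The last assertion follows from $I\ge I^\eps$.
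\end{proof}

\section{Randomly stirred fluids}\label{sec:fluid}

Let $m=2$ and let $H$ be the mean-zero subspace of $H^2(\mathbb T^2)$. The vorticity form of the Navier--Stokes equations is \eqref{sde} with
\[
G(x)=-\mathrm{div}\bigl(x\,\nabla^\perp\Delta^{-1}x\bigr).
\]
Denote the space variable by $z$. Let the $\sigma^l$ be non-zero multiples of $\cos(k\cdot z)$ and $\sin(k\cdot z)$, for $k$ in a finite symmetric set $\mathcal Z\subset\mathbb Z^2\setminus\{0\}$. For a fluid started from rest, the next result says that a square-integrable score exists exactly when the dynamics is linear.

\begin{corollary}[Dichotomy for the Navier--Stokes equations]
Let $\nu>0$ be arbitrary.
\begin{itemize}
\item[(a)] Suppose that $\mathcal Z$ contains two non-parallel vectors of different lengths. Then Theorem \ref{thm:main}(i) and (ii) hold for every initial law. Part (iii) holds, with exponent $m+2=4$, for every deterministic initial value and every invariant measure. In particular, every invariant measure has infinite Fisher information.
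\item[(b)] Otherwise, the solution started in the span of the $\sigma^l$ satisfies $\int_{t_0}^{t_1}I(\mu_t)\,dt<\infty$ for all $0<t_0<t_1$.
\end{itemize}
\end{corollary}

\begin{proof}
Condition (A1) is immediate, with $p=2$. Global existence and the moment bounds in Sobolev norms, including those for invariant measures, are classical for smooth noise \cite[Chapter 2]{KS}. With $f_k=e^{ik\cdot z}$ we have
\begin{equation}\label{triad}
2G_2(f_j,f_k)=-(j^\perp\cdot k)\bigl(|j|^{-2}-|k|^{-2}\bigr)f_{j+k}.
\end{equation}

In case (a), choose non-parallel $k_1,k_2\in\mathcal Z$ with $|k_1|<|k_2|$. By symmetry we may assume $k_1\cdot k_2\ge0$. Every $k=n_1k_1+n_2k_2$ with $n_1,n_2\ge1$ is longer than both vectors and parallel to neither. So $f_k$ is obtained from $f_{k_2}$ by $n_1+n_2-1$ applications of \eqref{triad} with $j\in\{k_1,k_2\}$, starting with $j=k_1$. The coefficients that occur are bounded away from zero. For $n_1,n_2\le N/2$, it follows that $f_k$ is a complex combination of elements of $\cV_N$ whose coefficients have total modulus at most $C^N$. Then (A3) holds with $\Pi_N$ the projection onto the real and imaginary parts of these $f_k$.

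In case (b), the vectors of $\mathcal Z$ are all parallel or all of the same length. By \eqref{triad}, $G$ vanishes on the span of the $\sigma^l$. The solution is then a non-degenerate Ornstein--Uhlenbeck process on this finite-dimensional space.
\end{proof}

The same verification applies to the Allen--Cahn nonlinearity $G(x)=x-x^3$ in any dimension, forced by $1$, $\cos z_i$ and $\sin z_i$, since $G_3(1,\sigma^l,v)=-\sigma^lv$. It also applies to the mean-zero Burgers equation on the circle,
\begin{equation}\label{burgers}
dX=\bigl(\partial_z^2X+\partial_z(X^2)\bigr)dt+\cos z\,dB^1+\sin z\,dB^2 .
\end{equation}
For this equation the Cole--Hopf transformation gives more.

\begin{theorem}[Small scales determine large scales]\label{thm:burgers}
There is a Borel set $\mathcal S\subset H$ such that $\mu_T(\mathcal S)=1$ for every initial law of \eqref{burgers} and every $T>0$, and such that $1-\pi_N$ is injective on $\mathcal S$ for every $N$. Consequently, $\mu_T$ is singular with respect to its translate by any non-zero trigonometric polynomial in $H$, and it has no score, even in $L^1$.
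\end{theorem}

\begin{proof}
Let $\mathcal S$ consist of the functions $\partial_z\log\chi$, where $\chi$ is positive and periodic on $\R$, is entire, and satisfies
\[
\log^+\|\chi(\cdot+iy)\|_{L^2(\mathbb T)}=o(e^{|y|})\qquad(|y|\to\infty).
\]
This is a Borel condition on the Fourier coefficients of $\chi$.

Put $v_t=(B^1_t-B^1_T)\cos z+(B^2_t-B^2_T)\sin z$. Then $X_t-v_t=\partial_z\log\chi_t$, where $\chi$ is a positive periodic solution of $\partial_t\chi=(\partial_z+v_t)^2\chi$. For a Lipschitz function $y(t)$ with $y(0)=0$, the energy estimate gives
\[
\frac d{dt}\log\|\chi_t(\cdot+iy(t))\|_{L^2}\le C\bigl(\dot y(t)^2+|B_t-B_T|^2e^{2|y(t)|}\bigr).
\]
This estimate holds uniformly for the Fourier--Galerkin approximations, which justifies the complex extension. For large $a$, take $h=e^{-3a/4}$ and $y(t)=\pm(a-(T-t)/h)_+$. Since $B$ is almost surely $1/3$-H\"older,
\[
\log\|\chi_T(\cdot\pm ia)\|_{L^2}\le C\bigl(1+a/h+(ah)^{5/3}e^{2a}\bigr)\le Ca^2e^{3a/4},
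\]
with a random constant $C$. As $v_T=0$, this proves that $X_T\in\mathcal S$.

Suppose that two elements of $\mathcal S$ differ by $g'$, where $g$ is a real trigonometric polynomial. After normalisation, their Cole--Hopf functions satisfy $\tilde\chi=e^g\chi$. The mean of $\log|\chi(\cdot+iy)|$ is convex in $y$, so it is at least $-C(1+|y|)$. Together with the growth bound, this shows that $\log|\chi(\cdot+iy)|$ has $L^1$ norm $o(e^{|y|})$. The same holds for $\tilde\chi$, and hence for $\mathrm{Re}\,g(\cdot+iy)$. The $k$-th Fourier coefficient of this last function is $\hat g(k)\cosh(ky)$. Therefore $g$ is constant, which proves injectivity and singularity.

Finally, a score $\beta$ would bound the total variation distance between $\mu_T$ and its translate by $\theta\sigma^1$ by $|\theta|\,\|\beta^1\|_{L^1}$. For small $\theta\ne0$, this contradicts singularity.
\end{proof}

\end{document}
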